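# R-EPIG Imitates a Randomized Trial: Limiting Design and Efficiency Loss under Matérn Residual Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

R-Design (Gao et al., 2026) corrects a confounded effect estimate with an adaptive trial. It recruits by R-EPIG, an information gain offered as a surrogate for integrated squared error (PEHE). We determine what this surrogate does as the budget $n$ grows. We assume a fixed Matérn-$\nu$ residual prior on $\mathbb R^d$ with exchangeable arms, a known target density $p$, one recruit per step, and a polynomially large pool.

In two regimes, R-EPIG has the same limiting design and first-order posterior variance as a coin-flip trial sampled from $p$. The first is greedy acquisition from an empty design, with independent arms. The second allows correlated arms and any softmax temperature, with a pool drawn from $p$ and a proportional random warm start. In both, R-EPIG misses the optimal PEHE constant whenever $p$ is not uniform.

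For a range of polynomially tailed targets it also misses the optimal exponent. With a Cauchy target and $\nu=5/2$, greedy R-EPIG without a warm start has Bayes PEHE at least $c(n\log n)^{-1/2}$, on a pool where random recruitment achieves the optimal order $n^{-5/6}$.

## 1 Introduction

An observational study can reduce the cost of a trial by supplying an offset, so that only a residual remains to be estimated. It can also guide recruitment. Gao et al. (2026) pursue both uses. They put a Gaussian process (GP) prior on the residual and recruit the unit that is most informative about the residual effect at a random target point. Throughout, R-EPIG means this estimation criterion, their R-EPIG-$\tau$.

**Motivation.** Their Proposition 1 identifies integrated posterior variance as the objective for PEHE. They then replace it with information gain, which they describe as a tight proxy, and their Theorem 2 gives an upper bound on the resulting variance. This leaves the cost of the replacement unknown.

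> **Key Question:** Which trial does R-EPIG eventually run, and how much better could the same budget be spent?

**Challenges.**

1. *No fixed limiting problem.* The effective dimension grows with $n$, so the classical theory of greedy designs does not apply.
2. *Irreversible choices.* Greedy recruits might remain clustered at the posterior correlation length, changing the leading constant.
3. *Long-range effects.* A lower bound must exclude visits to the tails made for what they reveal about the bulk.

**Contributions.** Under Assumptions 1 and 2 below, we prove three results.

1. *The limiting design.* In the two regimes of the abstract, R-EPIG imitates a randomized trial on the target population (Theorem 1). The main tool is a sharp inequality for posterior covariances under arbitrarily clustered designs (Lemma 4).
2. *The room for improvement.* We compare this limit with the best constant over all adaptive designs (Theorem 2). The ratio is unbounded over targets.
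3. *A polynomial loss.* For a range of polynomial tails, greedy R-EPIG without a warm start has a suboptimal exponent. It can be polynomially worse than random recruitment from its own pool (Theorem 3).

## 2 Preliminaries and Problem Setup

### 2.1 The Residual Model

After the frozen observational offset is subtracted, a unit with covariate $x\in\mathbb R^d$ and treatment $t\in\{0,1\}$ yields $Y=\delta(x,t)+\mathcal N(0,\sigma^2)$. We scale outcomes so that $4\sigma^2=1$. Write $\tau=\delta(\cdot,1)-\delta(\cdot,0)$ for the residual contrast. Frequency integrals $\int d\omega$ include the factor $(2\pi)^{-d}$.

**Assumption 1 (Prior).** We have $\delta(x,t)=m(x)+(t-\tfrac12)\tau(x)$, where $m$ and $\tau$ are independent centered stationary GPs with spectral densities $\theta S$ and $S$. Here
$$S(\omega)=A(a_0^2+|\omega|^2)^{-s},\qquad s=\nu+d/2,$$
and $A,a_0,\nu>0$ and $\theta\ge0$ are fixed.

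This is the two-task Matérn coregionalization prior with exchangeable arms. The arms are independent when $\theta=1/4$. The case $\theta=0$ is single-output GP regression. Put
$$r=\frac{2\nu}{2\nu+d},\qquad v(\lambda)=\int\frac{d\omega}{|\omega|^{2s}/A+\lambda}=c_*\lambda^{-r}.$$

### 2.2 Problem Setup

**Assumption 2 (Target and pool).** The target density $p$ is bounded and almost everywhere continuous, and $\int\log(1+|x|)\,dp<\infty$. The pool consists of $N\ge n^{2+d/\min(1,2\nu)}$ independent draws from a fixed density $q$, with $p/q$ bounded.

For a design $D$, let $K(x,z)$ be the posterior covariance of $\tau$ and let $V_D(x)=K(x,x)$. The Bayes PEHE after $n$ units is $\mathcal R_n=\mathbb E\int V_n\,dp$. The R-EPIG score of $(z,t)$ is $g(z,t)/2$, where the *gain* is
$$g(z,t)=\int\log\frac{V_D(x)}{V_{D\cup\{(z,t)\}}(x)}\,dp(x).$$

The procedure first assigns $n_0\ge0$ random pool units by fair coins. It then repeatedly selects one unused unit with probability proportional to $\exp(\max_t g(z,t)/2T)$ and gives it the maximizing arm. The temperature $T\in[0,\infty]$ may depend on $n$ and on the step. The case $T=0$ is greedy, with arbitrary tie-breaking.

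For a density $b$, let $\mathrm{RCT}(b)$ be the trial with independent covariates from $b$ and fair-coin treatments. Sums $\sum_B$ run over the unit cubes of the integer lattice.

## 3 Theoretical Analysis

### 3.1 Limiting Design: Equivalence with Randomization

**Theorem 1 (Limiting Design).** Let Assumptions 1 and 2 hold, together with one of the following:

- **(a)** $T=0$, $n_0=0$ and $\theta\in\{0,1/4\}$;
- **(b)** $q=p$ and $n_0=\lceil\varepsilon n\rceil$ for a fixed $\varepsilon\in(0,1)$, with any $T$ and $\theta$.

Then the empirical distribution of the recruited covariates converges weakly to $p$ in probability. For an independent $X\sim p$,
$$\frac{V_n(X)}{c_*\,(np(X))^{-r}}\longrightarrow1\quad\text{in probability}.$$
Consequently
$$\liminf_n n^r\mathcal R_n\ge c_*\int p^{1-r}.$$
These conclusions also hold for $\mathrm{RCT}(p)$. If $\sum_Bp(B)^{1-r}<\infty$, that trial satisfies $n^r\mathcal R_n\to c_*\int p^{1-r}$.

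**Interpretation.** Informally, a well-spread design of density $b$ leaves variance $c_*(nb)^{-r}$. R-EPIG reduces the mean logarithm of this variance, and $-\int p\log b$ is smallest at $b=p$. The theorem shows that the myopic rule reaches this point. Regime (a) is the greedy rule analyzed by Gao et al. Regime (b) includes the softmax step and warm start used in their experiments.

### 3.2 Objective: The Cost of the Surrogate

**Theorem 2 (Optimal Constant).** Under Assumption 1, with $p$ as in Assumption 2, every sequence of adaptive designs on $\mathbb R^d\times\{0,1\}$ satisfies
$$\liminf_n n^r\mathcal R_n\ge c_*\Big(\int p^{1/(1+r)}\Big)^{1+r}.$$
If $\sum_B\sup_Bp^{1/(1+r)}<\infty$, the bound is attained by $\mathrm{RCT}(q^*)$, where $q^*\propto p^{1/(1+r)}$.

**Efficiency Gap.** Under the conditions of both theorems, the asymptotic ratio of R-EPIG's risk to the optimum is at least
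$$J(p)=\frac{\int p^{1-r}}{\big(\int p^{1/(1+r)}\big)^{1+r}}.$$
By Hölder's inequality, $J(p)>1$ unless $p$ is uniform on its support. In that case $\mathrm{RCT}(p)$ is already optimal.

For a Gaussian target, $J=[(1-r)(1+r)^{1+r}]^{-d/2}$. At $d=1$ and $\nu=5/2$, this means at least 50% more units for the same risk. Truncating the targets of the next theorem shows that $J$ is unbounded even over compactly supported $p$.

### 3.3 Sample Complexity: A Polynomial Loss

**Theorem 3 (Polynomial Gap).** Let Assumptions 1 and 2 hold with any $\theta$. Suppose that $p(x)\asymp(1+|x|)^{-d-\alpha}$ with $dr<\alpha<2\nu$. Suppose also that either $T=0$ and $n_0=0$, or $q=p$ with any $T$ and any $n_0\le n$. Then, for some $c>0$ and all large $n$, R-EPIG has
$$\mathcal R_n\ge c\,(n\log n)^{-\alpha/(d+\alpha)}.$$
In contrast, $\mathrm{RCT}(q^*)$ has $\mathcal R_n\asymp n^{-r}$, and $r>\alpha/(d+\alpha)$.

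**Interpretation.** The pool density $q=q^*$ is allowed. On this pool, random recruitment is optimal, including its constant, while greedy R-EPIG loses a power of $n$. For a Cauchy target and $\nu=5/2$, R-EPIG needs at least order $n^{5/3}/\log n$ units to match $n$ random ones.

## 4 Related Works

For Gaussian models, R-EPIG is MacKay's (1992) mean marginal information gain applied to a contrast. It descends from EPIG (Bickford Smith et al., 2023). Theory for related greedy GP criteria gives consistency (Bect et al., 2019) and variance upper bounds (Hübotter et al., 2024), which Gao et al. adapt. Limiting designs for greedy rules are classical in finite dimension (Wynn, 1970). We know of no earlier limiting design or polynomial suboptimality bound for this criterion under a Matérn prior.

Huang et al. (2026) explain that information and variance criteria serve different losses. Bånkestad et al. (2026) study boundary effects and relate EPIG with a *noisy* target to variance reduction. Our results concern a *latent* target, as in R-EPIG.

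The order $n^{-r}$, the spectral form of $v$ and power-law optimal design densities come from classical work (Müller, 1984; Silverman, 1984; Ritter, 2000; Le Gratiet and Garnier, 2015). Theorem 2 is a benchmark of that kind, proved here in the form we need. The main contributions are Theorems 1 and 3. The latter uses the exponential conjugation of Combes and Thomas (1973).

## 5 Discussion and Conclusion

In the regimes of Theorem 1, R-EPIG matches recruitment to the target population and gains nothing further at first order. PEHE calls for oversampling rare covariate values. Our results do not question the benefit of the observational offset, and they are compatible with gains at small budgets.

**Future works.** Theorem 1 leaves open general correlated arms without a warm start. We bound R-EPIG's integrated risk only from below. We do not treat RBF kernels, refitted hyperparameters, batches, small pools, empirical target distributions or the other R-EPIG variants.

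## Appendix A: Theoretical Analysis Details

### A.1 Notation and Basic Bounds

Constants $c,C$ may change between lines. Let $\Omega$ be the open set of points near which $p$ is bounded away from zero, so $p(\Omega)=1$. Put
$$L=1/S,\qquad L_0=|\omega|^{2s}/A,\qquad P=(L_0+\lambda)^{-1}.$$
Differentiating $v$ gives
$$\int P=v(\lambda),\qquad\int P^2=\frac{rv(\lambda)}\lambda,\qquad\int P^3=\frac{r(1+r)v(\lambda)}{2\lambda^2}.\tag{1}$$

**Variational bound.** Let $\xi$ be the counting measure of the design covariates, and set
$$\|u\|_H^2=\int L|\hat u|^2,\qquad M(u)=\|u\|_H^2+\int|u|^2d\xi.$$
If $m$ is revealed, each unit observes $\tau$ with unit noise variance. The posterior covariance is then the reproducing kernel of $M$. Revealing $m$ only lowers variances, so for a linear functional $\Lambda$,
$$\operatorname{Var}(\Lambda(\tau)\mid D)\ge2\operatorname{Re}\Lambda(u)-M(u).\tag{2}$$
In particular, $1/V(x)\le M(u)$ whenever $u(x)=1$. A bump of width $h\le1$ gives
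$$1/V(x)\le Ch^{-2\nu}+\xi\{z:|z-x|\le h\}.\tag{3}$$
Adaptive selection does not change the GP posterior formulas, so these bounds cover adaptive designs.

**Linearized gain.** Write $\operatorname{Cov}_{x,z,t}=\operatorname{Cov}(\tau(x),\delta(z,t)\mid D)$, and define
$$\gamma(z,t)=4\int\frac{\operatorname{Cov}_{x,z,t}^2}{V(x)}dp(x),\qquad\Gamma(x)=2\sum_t\int\frac{\operatorname{Cov}_{x,z,t}^2}{V(x)}dp(z).$$
Let $\bar\gamma=\int\Gamma\,dp=\frac12\sum_t\int\gamma(\cdot,t)\,dp$. Since $-\log(1-u)\ge u$,
$$g(z,t)\ge\frac{\gamma(z,t)}{1+4\operatorname{Var}(\delta(z,t)\mid D)}\ge c\,\gamma(z,t).\tag{4}$$

Let $\bar V_j^b$ be the expected posterior variance after $j$ units of $\mathrm{RCT}(b)$. Then
$$V(x)\le\bar V_j^p(x)\,(1+j\Gamma(x)).\tag{5}$$
To see this, add a design $D'=\{(z_i,t_i)\}$ and put $\beta_i=\operatorname{Cov}_{x,z_i,t_i}/V(x)$. For any weights $w_i$,
$$\operatorname{Var}\Big(\tau(x)-\sum w_iY_i\,\Big|\,D\Big)\ge V(x)\Big(1-\sum w_i\beta_i\Big)^2+\tfrac14\sum w_i^2.$$
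Minimizing gives $1/V_{D'}\le1/V_{D\cup D'}\le1/V+4\sum\beta_i^2$. Average over $D'\sim\mathrm{RCT}(p)$ and apply Jensen's inequality.

**The pool.** With probability tending to one, the following hold uniformly over designs of at most $n$ pool units.

- **(P1)** For a fixed bounded function $w$, we have $N^{-1}\sum_{z\text{ unused}}w(z)\gamma(z,t)=\int w\gamma(\cdot,t)\,dq+o(1/n)$.
- **(P2)** Uniformly for $z$ in any compact subset of $\Omega$, there is an unused unit $z'$ with $|z-z'|=o(1)$ and $\sqrt{\gamma(z',t)}\ge\sqrt{\gamma(z,t)}-o(n^{-1/2})$.

For (P1), work in the Hilbert space spanned by the variables $\delta(z,t)$. There $\operatorname{Cov}_{x,z,t}=\langle e_x,\delta(z,t)\rangle$ with $\|e_x\|^2\le V(x)$. Hence $\gamma/4$ is the inner product of $\delta(z,t)^{\otimes2}$ with an operator of Hilbert–Schmidt norm at most one. The pool average of $w(z)\delta(z,t)^{\otimes2}$ is within $O_P(N^{-1/2})$ of its mean. Removing used units costs $O(n/N)$.

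For (P2), let $\beta=\min(1,2\nu)$. The same representation gives $|\sqrt{\gamma(z,t)}-\sqrt{\gamma(z',t)}|\le C|z-z'|^{\beta/2}$. Take a grid of side $h=(n\log n)^{-1/\beta}$. By Chernoff and union bounds, all cells of $q$-mass at least $h^d/\log n$ contain more than $n$ pool units. For large $n$, this includes all cells meeting the compact set.

### A.2 Randomized Trials

**Lemma 1.** Let $b$ be a bounded, almost everywhere continuous density.

1. If $b\ge\beta>0$ near a compact set $F$, then $\limsup_k\sup_Fk^r\bar V_k^b\le v(\beta)$.
2. If $\sum_B\sup_B(p/b)\,b(B)^{1-r}<\infty$ and $p/b$ is bounded, then $\limsup_kk^r\int\bar V_k^b\,dp\le c_*\int pb^{-r}$.
3. We have $\int\log_+\big(\bar V_k^p/v(kp)\big)\,dp\to0$.

*Proof.* **Step 1: A sharp local estimator.** For $\eta>0$ there is a real $\Psi\in C_c^\infty$ with $\int\Psi=1$ and
$$\int\big(|1-\hat\Psi|^2/L_0+|\hat\Psi|^2\big)\le c_*+\eta.$$
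Indeed, the pointwise minimizer $1/(1+L_0)$ gives $c_*$. To approximate it, fix $\Psi_0\in C_c^\infty$ with $1-\hat\Psi_0=O(|\omega|^{2j})$, where $2j>s$, and add $\nabla^{2j}\phi$. The transforms of $\phi\in C_c^\infty$ are dense in $L^2(|\omega|^{4j}(1+1/L_0)\,d\omega)$.

Use local averages of the first $\lfloor\sqrt k\rfloor$ units to form estimates $\tilde\delta_t$ of $\delta(x,t)$ that are mean-square consistent, uniformly on $F$. With $h=(k\beta)^{-1/2s}$ and the remaining $k'$ units, set
$$\hat\tau(x)=\tilde\delta_1-\tilde\delta_0+\frac1{k'}\sum_i\frac{\Psi((x_i-x)/h)}{h^db(x_i)}\,2(2t_i-1)(Y_i-\tilde\delta_{t_i}).$$
Given $\delta$ and the pilot, its mean is $\int h^{-d}\Psi((z-x)/h)\tau(z)\,dz$. The expected squared bias is at most $(k\beta)^{-r}\int|1-\hat\Psi|^2/L_0$. The expected conditional variance is at most $(1+o(1))(k\beta)^{-r}\int\Psi^2$. The posterior mean does at least as well, which proves part 1.

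**Step 2: A bound on every cube.** Let $Q$ be a cube of side $h\le1$. In the spectral representation of $\tau$, Taylor-expand the frequencies below $1/h$ to degree $\lfloor\nu\rfloor$ and drop the rest. This gives a polynomial with mean-square error $O(h^{2\nu})$ throughout $Q$.

Each coefficient of $\tau$ in an $L^2(b|_Q)$-orthonormal basis $(\phi_a)$ of such polynomials is estimated by $k^{-1}\sum_i\phi_a(x_i)2(2t_i-1)Y_i$ with mean-square error $O(1/k)$. Therefore
$$\int_Q\bar V_k^b\,db\le C\big(h^{2\nu}b(Q)+1/k\big).\tag{6}$$
Subdivide a unit cube $B$ with $h\asymp(kb(B))^{-1/2s}$, or use the prior variance if $kb(B)<1$. This gives
$$k^r\int_B\bar V_k^b\,db\le C\,b(B)^{1-r}.\tag{7}$$

**Step 3: Integration.** For part 2, (7) controls the contribution outside a large box. Inside it, take a finite union $F$ of cubes near which $b$ is bounded below, omitting $b$-mass at most $\eta$. Part 1 and bounded convergence handle $F$. On the rest of the box, (6) with $h=(ku)^{-1/2s}$ bounds the limiting contribution by $C(u^{-r}\eta+u^{1-r})$. Let $\eta\to0$ and then $u\to0$.

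For part 3, the integrand tends to zero $p$-almost everywhere by part 1. It is at most
$$C+\log\big(1+k^r\bar V_k^p(1+|x|)^{-d-1}\big)+(d+1)\log(1+|x|).$$
By (7), the argument of the first logarithm is bounded in $L^1(p)$. The displayed functions are therefore uniformly integrable. ∎

### A.3 Rigidity and Proof of Theorem 2

**Lemma 2.** Let $b$ be continuous and positive on a compact set $F$. For designs of size $k\to\infty$ with $\xi/k\to\mu$ vaguely,
$$\limsup\int_F\frac{v(kb)}{V}\,b\,dx\le(1-r)\int_Fb+r\mu(F).$$

*Proof.* The function with transform $1/(c_*(1+L_0))$ equals one at the origin. By (1) and approximation in $H$, there is a real $U\in C_c^\infty$ with $U(0)=1$, $c_*\int L_0|\hat U|^2\le1-r+\eta$ and $c_*\int U^2\le r+\eta$.

Put $h(x)=(kb(x))^{-1/2s}$ and use $u=U((\cdot-x)/h(x))$ in $1/V(x)\le M(u)$. Uniformly on $F$,
$$\frac{v(kb)\,b}{V}\le(1-r+\eta+o(1))\,b+\frac{c_*}k\sum_ih(x)^{-d}U\Big(\frac{x_i-x}{h(x)}\Big)^2.$$
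By uniform continuity of $b$, each summand has integral over $F$ at most $\int U^2+o(1)$. Only points within $o(1)$ of $F$ contribute. Let $\eta\to0$. ∎

Passing to subsequences shows that the bound with $\mu(F)$ replaced by one holds uniformly over designs.

**Proof of Theorem 2.** Take a compact $F$ on which $p$ is continuous and positive. Let $z_F=\int_Fp^{1/(1+r)}$ and $b=p^{1/(1+r)}/z_F$. By Jensen's inequality and Lemma 2, uniformly over designs,
$$\int V\,dp\ge c_*n^{-r}z_F^{1+r}\int_F\frac V{v(nb)}\,b\,dx\ge(1-o(1))\,c_*n^{-r}z_F^{1+r}.$$
Let $F$ exhaust $\{p>0\}$ up to a null set. Attainment follows from Lemma 1(2) with $b=q^*$. ∎

For a design of size $k$, define
$$y=V/v(kp),\qquad\Delta=\int\log y\,dp.$$

**Lemma 3.** The functions $\log_+(1/y)$ are uniformly $p$-integrable over all designs. Along any designs with $k\to\infty$, we have $\liminf\Delta\ge0$. If $\Delta\to0$, then $y\to1$ in $p$-measure and $\xi/k\to p$ weakly.

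*Proof.* Taking $h=k^{-1/2s}$ in (3) gives $\int k^{-r}V^{-1}dp\le C$. The logarithmic moment condition gives $\log_+(1/p)\in L^1(p)$. These prove uniform integrability.

Let $p$ be continuous and positive on a compact $F$. By Lemma 2,
$$0\le\int_F(\log y+y^{-1}-1)\,dp\le\Delta+\int_{F^c}\log_+(1/y)\,dp+p(F^c)+o(1).$$
Letting $p(F)\to1$ proves the claims about $\Delta$ and $y$. If $\Delta\to0$, Fatou's lemma and Lemma 2 give $p(F)\le(1-r)p(F)+r\mu(F)$ for every such $F$ and every vague limit $\mu$. Thus $\mu\ge p$, and so $\mu=p$. ∎

For $\mathrm{RCT}(p)$, Lemma 1(3) gives $\limsup\mathbb E\Delta\le0$, so $\Delta\to0$ in probability. Lemma 3, Fatou's lemma and Lemma 1(2) now give the assertions of Theorem 1 about this trial. Lemma 1(1) and Scheffé's lemma also give
$$\mathbb E\int_F|y-1|\,dp\to0\quad\text{for compact }F\subset\Omega.\tag{8}$$

### A.4 A Sharp Inequality for Arbitrary Designs

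The next lemma says that, at a given sampling density, an evenly spread design asymptotically minimizes $\iint K^2/\int V$.

**Lemma 4.** Let $\xi_k$ be finite measures. Let $K$ be the reproducing kernel of $M(u)=\|u\|_H^2+\int|u|^2d\xi_k$, with diagonal $V$. Suppose that near a closed cube $Q$ we have locally finite vague limits $\xi_k/k\to\mu$ and $k^rV\,dx\to\kappa$, with $\kappa(\partial Q)=0$. Put $w=\kappa(Q)/|Q|$. Then for every $\ell>\mu(Q)/|Q|$,
$$\liminf\frac{k^{1+r}}{|Q|}\iint_{Q\times Q}K^2\ \ge\ \frac{rw}\ell+c'\,(w-v(\ell))_+^{1+1/r},$$
where $c'>0$ depends only on $A,\nu,d$.

*Proof.* Put $\lambda=k\ell$, $\rho=r/\lambda$ and $I=\iint_{Q\times Q}K^2$. Unlabeled norms are $L^2$ norms for functions and Hilbert–Schmidt norms for operators.

**Step 1: Cutoffs.** Fix an integer $J$ and a closed cube $Q^-\subset\operatorname{int}Q$ with $\ell|Q^-|>\mu(Q)$. Take smooth $[0,1]$-valued functions $\chi_1,\dots,\chi_{J+1}$, supported in $\operatorname{int}Q$ and equal to one on $Q^-$, with $\chi_{j+1}=1$ on $\operatorname{supp}\chi_j$. Since $\sum_j(\chi_{j+1}-\chi_j)^2\le1$, some pair $(\chi,\tilde\chi)=(\chi_j,\chi_{j+1})$ satisfies
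$$\|\tilde\chi K(\tilde\chi-\chi)\|^2\le I/J.\tag{9}$$
Pass to a subsequence attaining the lower limit on which this pair is fixed. Put $a=\int\chi^2$ and $d_\chi=\lambda a-\int\chi^2d\xi_k$. Eventually $d_\chi\ge0$.

Uniformly in $u$,
$$M(\tilde\chi u)\le(1+o(1))M(u).\tag{10}$$
To check this, let $M(u_k)=1$. Since $|u_k|^2\le V$ and $\int_QV\to0$, any weak limit $u$ in $H$ vanishes on $Q$. The commutator of $\tilde\chi$ with the Fourier multiplier $L^{1/2}$ is compact from $H$ to $L^2$: it is Hilbert–Schmidt on bounded frequencies and has order $s-1$. Hence
$$\|\tilde\chi u_k\|_H=\|\tilde\chi(u_k-u)\|_H\le\|u_k-u\|_H+o(1)\le\|u_k\|_H+o(1).$$
The $\xi_k$ term can only decrease under multiplication by $\tilde\chi$.

**Step 2: The local posterior spectrum.** Define
$$\psi_\omega=\chi e^{i\omega\cdot x},\qquad Z(\omega)=\langle\psi_\omega,K\psi_\omega\rangle,\qquad f_\omega=\psi_\omega-K\psi_\omega/P(\omega).$$
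By Plancherel, $\int Z=\int\chi^2V=O(k^{-r})$. Consider the functionals
$$\Lambda_\omega(u)=\int\bar\psi_\omega u\,(d\xi_k-\lambda\,dx),\qquad R_\omega(u)=\langle\psi_\omega,u\rangle_H-L_0(\omega)\int\bar\psi_\omega u.$$
The function $f_\omega$ represents $\Lambda_\omega+R_\omega$ in the inner product of $M$. Since $\hat\chi$ decays rapidly, $R_\omega$ has dual norm at most $C(1+|\omega|)^{s-1}$, and
$$M(\psi_\omega)=a/P-d_\chi+O\big((1+|\omega|)^{2s-1}\big).\tag{11}$$

Call a function $e(\omega)$ *negligible* if $\int P^2|e|=o(k^{-r})$. By scaling, $(1+|\omega|)^{2s-1}$ is negligible. We have $M(f_\omega)=M(\psi_\omega)-2a/P+Z/P^2$, so $\int P^2M(f_\omega)=O(k^{-r})$.

Let $W(\omega)=\sup_u\{2\operatorname{Re}\Lambda_\omega(u)-M(u)\}$, the squared dual norm of $\Lambda_\omega$. By Cauchy–Schwarz, the three functions $W$, $M(f_\omega)$ and $\Lambda_\omega(f_\omega)$ differ by negligible functions. Thus
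$$Z=aP+P^2(W+d_\chi+\text{negligible}).\tag{12}$$

Let $G$ be the inverse Fourier transform of $P$. Let $E$ be the operator with kernel $\tilde\chi(x)K(x,z)\chi(z)-\chi(x)G(x-z)$. Then
$$Ee^{i\omega\cdot}=-P\tilde\chi f_\omega,\qquad\langle\psi_\omega,Ee^{i\omega\cdot}\rangle=Z-aP.\tag{13}$$
Expand $\|\tilde\chi K\psi_\omega\|^2=\|Ee^{i\omega\cdot}+P\psi_\omega\|^2$ and integrate. Using (12) and $\int P^2=\rho\int P$, we obtain
$$I-\rho\int\chi^2V\ge\|E\|^2+\int(2P-\rho)P^2(W+d_\chi)-o(k^{-1-r}).\tag{14}$$

**Step 3: Comparing frequencies along rays.** The weight $2P-\rho$ is positive for $|\omega|<\omega_*$ and negative beyond, where $\rho L_0(\omega_*)=2-r$. Let $\Pi$ project onto frequencies of modulus at most $\omega_*$.

Take $\omega',\omega$ on the same ray with $0<|\omega'|\le\omega_*<|\omega|$, and put $\beta=L_0(\omega')/L_0(\omega)\le1$. For every frequency $\zeta$,
$$|\zeta+\omega'-\omega|\le|\zeta|+|\omega|-|\omega'|\le\frac{|\omega|}{|\omega'|}\max(|\zeta|,\omega_*).$$
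Since $L$ is radially increasing and $L(b\zeta)\le b^{2s}L(\zeta)$ for $b\ge1$, it follows that
$$M\big(ue^{i(\omega'-\omega)\cdot x}\big)\le\beta^{-1}\big(M(u)+L(\omega_*)\|\Pi u\|^2\big).$$
Insert $\beta\tilde\chi f_\omega e^{i(\omega'-\omega)\cdot x}$ into the supremum defining $W(\omega')$. Its $\Lambda_{\omega'}$ value is $\beta\Lambda_\omega(f_\omega)$. By (10) and $d_\chi\ge0$,
$$\frac{W(\omega')+d_\chi}{L_0(\omega')}\ge\frac{W(\omega)+d_\chi-e(\omega)-L(\omega_*)\|\Pi\tilde\chi f_\omega\|^2}{L_0(\omega)},\tag{15}$$
where $e$ is negligible and does not depend on $\omega'$.

By (1) and $L_0P=1-\lambda P$,
$$\int(2P-\rho)P^2L_0=0.$$
The positive and negative parts of this radial weight therefore have equal mass along each ray. Integrate the left side of (15) against the positive part and the right side against the negative part. With (13), this gives
$$\int(2P-\rho)P^2(W+d_\chi)\ge-(2-r+o(1))\,\|\Pi E(1-\Pi)\|^2-o(k^{-1-r}).\tag{16}$$

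**Step 4: Symmetry.** The two off-diagonal blocks of a Hermitian operator have equal norm. Hence
$$\|\Pi E(1-\Pi)\|\le\|E\|/\sqrt2+\|E-E^*\|/2.$$
By rescaling $G$, we have $\iint(\chi(x)-\chi(z))^2G(x-z)^2=o(k^{-1-r})$. With (9), this gives $\|E-E^*\|^2\le8I/J+o(k^{-1-r})$. Since $(2-r)/2<1$, (14) and (16) imply
$$(1+C_r/J)\,I\ge\rho\int\chi^2V+\tfrac r4\|E\|^2-o(k^{-1-r}),\tag{17}$$
where $C_r$ depends only on $r$.

**Step 5: The excess variance.** Split $\int(Z-aP)$ at radius $R=uk^{1/2s}$, with $u>0$ fixed. Below $R$, use (13) and Cauchy–Schwarz. Above $R$, bound $Z$ by its prior value, which is $(1+o(1))aS(\omega)$. This yields
$$a^{-1}\int\chi^2V-v(\lambda)\le C\big(a^{-1/2}\|E\|R^{d/2}+R^{-2\nu}\big),$$
with $C$ depending only on $A,\nu,d$. Optimize $u$, noting that $2+d/2\nu=1+1/r$. We get
$$\liminf k^{1+r}\|E\|^2\ge c\,a\Big(a^{-1}\int\chi^2d\kappa-v(\ell)\Big)_+^{1+1/r}.$$
Substitute into (17), and let $J\to\infty$ and $Q^-\uparrow Q$. ∎

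### A.5 Proof of Theorem 1

By Lemma 3 and Fatou's lemma, it suffices to prove that $\Delta_n\to0$ in probability. If $g_k$ is the gain of recruit $k+1$, then
$$\Delta_{k+1}=\Delta_k-g_k+r\log(1+1/k).\tag{18}$$

#### Regime (a)

Work on the event where (P2) holds and (P1) holds with $w=p/q$. We first prove the following claim.

> Along any sequence of pool designs with $n\ge k\to\infty$, if the largest available gain is at most $(r+o(1))/k$, then $\limsup\Delta\le0$.

**Step 1: Compactness.** By (4) and (P1), $k\bar\gamma=O(1)$. Apply (5) with $j=k$, together with Lemma 1. This shows that $k^rV$ is locally bounded in $L^1(\Omega)$ and that $\log_+y$ is uniformly $p$-integrable.

If $\theta=1/4$, let $K_t$ be the posterior covariance of $\sqrt2\,\delta(\cdot,t)$, and let $\xi_t$ be twice the counting measure of arm $t$. If $\theta=0$, let $K_t=K$ and $\xi_t=\xi$. In both cases $K_t$ is the kernel of Lemma 4 for $\xi_t$. Writing $V_t$ for its diagonal,
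$$V=\tfrac12(V_0+V_1),\qquad\gamma(z,t)=\int\frac{K_t(x,z)^2}{V(x)}\,dp(x).$$

Pass to a subsequence with vague limits $\xi_t/k\to\mu_t$ and $k^rV_t\,dx\to\kappa_t$ on $\Omega$. Let $\ell_t$ and $w_t$ be the densities of their absolutely continuous parts, and put $w=(w_0+w_1)/2$. Then $\int(\ell_0+\ell_1)/2\le1$. Applying (3) to $V_t$, followed by Jensen's inequality and Lebesgue differentiation, gives $w_t\ge c/(1+\ell_t)>0$ almost everywhere.

The functions $\sqrt{V_t}$ are equicontinuous, so $V_t\to0$ locally uniformly on $\Omega$. By (4) and (P2), $\limsup k\sup_Q\gamma(\cdot,t)\le r$ for every closed cube $Q\subset\Omega$.

**Step 2: A pointwise inequality.** By symmetry of $K_t$ and the inequality $u+1/u\ge2$,
$$\sup_Q\gamma(\cdot,t)\int_QV\ge\inf_Qp\iint_{Q\times Q}K_t(x,z)^2\frac{V(z)}{V(x)}\ge\inf_Qp\iint_{Q\times Q}K_t^2.$$
Apply Lemma 4 to cubes whose boundaries are null for both $\kappa_t$, and shrink them to a point. Almost everywhere on $\Omega$, we find that $\ell_t>0$ and
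$$\frac{rw}p\ge\frac{rw_t}{\ell_t}+c'(w_t-v(\ell_t))_+^{1+1/r}.\tag{19}$$

**Step 3: The budget forces equality.** From (19), $\ell_t\ge pw_t/w$, so $(\ell_0+\ell_1)/2\ge p$. The left side integrates to at most one. Thus $\ell_t=pw_t/w$ almost everywhere, and (19) gives $w_t\le v(\ell_t)$. At each point, choose $t$ with $\ell_t\ge p$. Then
$$w\le w_t\le v(\ell_t)\le v(p).$$

Take a compact $F\subset\Omega$ on which $p$ is continuous and which is null for the singular parts of the $\kappa_t$. Then
$$\limsup\int_F\log y\,dp\le\limsup\int_F(y-1)\,dp\le0.$$
Let $p(F)\to1$ and use the uniform integrability from Step 1. The argument applies to every subsequence, so the claim follows.

**Step 4: Dynamics.** Fix $\zeta>0$. By the claim, there are $\zeta'>0$ and $k_0\ge r/\zeta$ such that, for $k_0\le k\le n$,
$$\Delta_k>\zeta\quad\Longrightarrow\quad g_k\ge(r+\zeta')/k.$$
By (18), $\Delta_k$ decreases by at least $\zeta'/k$ while it exceeds $\zeta$. It never increases by more than $r/k$. Since $\Delta_{k_0}$ is bounded independently of $n$, we have $\Delta_n\le2\zeta$ for large $n$. ∎

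#### Regime (b)

**Step 1: The average gain.** Fix $\eta>0$. Choose finitely many disjoint closed cubes $Q_j\subset\Omega$ with $\sup_{Q_j}p\le(1+\eta)p_j$, where $p_j=\inf_{Q_j}p$. Choose them together with smooth cutoffs $0\le\chi_j\le1$ supported in $Q_j$, so that $\sum_jp_j\int\chi_j^2\ge1-\eta$. Put $F=\bigcup_jQ_j$.

On $Q_j$, use the notation $a,d_\chi,\psi_\omega,Z,G$ of Lemma 4, with $\chi=\chi_j$, $\lambda=kp_j$ and $K$ the posterior covariance of $\tau$. Here $d_\chi$ may have either sign. Taking $u=P\psi_\omega$ in (2) and using (11) gives
$$Z\ge aP+P^2(d_\chi-\text{negligible}).$$
Apply $K^2/V(x)\ge2K\phi-V(x)\phi^2$ with $\phi=\chi(x)\chi(z)G(x-z)/v(\lambda)$. By (1),
$$kp_j^2\iint_{Q_j\times Q_j}\frac{K^2}{V(x)}\ge r\Big[2ap_j+(1+r)\frac{d_\chi}k-\int_{Q_j}y\,dp\Big]-o(1).$$
The terms $d_\chi/k$ sum over $j$ to at least $-\eta$.

Softmax has expected gain at least the average over unused units and arms. Also, $2\sum_t\operatorname{Cov}_{x,z,t}^2\ge K(x,z)^2$. By local averaging, the warm start makes the posterior variance of both arms $o_P(1)$ uniformly on $F$. Thus (4) and (P1) with $w=1_F$ give, uniformly for $n_0\le k<n$,
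$$k\,\mathbb E[g_k\mid\text{past}]\ge r\Big(2-4\eta-\int_Fy_k\,dp\Big)-o_P(1).\tag{20}$$
The error depends only on the pool and the warm start.

**Step 2: Stability.** Put $y_*=\varepsilon^{-r}$. Differentiation shows that for all $y>0$,
$$y-1\le(y_*+1)\log y+y_*(y^{-1}-1)+(y-y_*)_+.$$
We bound the integrals over $F$ of the three terms at $y=y_k$.

- By Lemma 3, $\int_F\log y_k\,dp$ exceeds $\Delta_k$ by at most an amount tending to zero with $\eta$.
- Lemma 2 with $b=\sum_jp_j1_{Q_j}$ gives $\int_F(y_k^{-1}-1)\,dp\le2\eta+o(1)$.
- Since $y_k\le y_*y_{n_0}$, (8) gives $\int_F(y_k-y_*)_+\,dp=o_P(1)$.

Given $\zeta>0$, choose $\eta$ small. Condition on a pool and warm start in a suitable event of probability tending to one, on which also $|\Delta_{n_0}|\le\zeta$. Then (18) and (20) yield
$$\mathbb E[\Delta_{k+1}+\zeta\mid\text{past}]\le\Big(1+\frac{r(y_*+1)}k\Big)(\Delta_k+\zeta).$$
The product of these factors over $n_0\le k<n$ is bounded in terms of $\varepsilon$. So the conditional mean of $\Delta_n$ is at most $C_\varepsilon\zeta$. Since $\Delta_n\ge-o(1)$ and $\zeta$ is arbitrary, $\Delta_n\to0$ in probability. ∎

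### A.6 Proof of Theorem 3

The statement about $\mathrm{RCT}(q^*)$ follows from Theorem 2, whose summability condition is $\alpha>dr$. For R-EPIG, work on the event (P1) with $w=p/q$.

**Step 1: A gain of order $1/n$ is always available.** Consider any design of size at most $n$, and let $Q$ be the unit cube. By (3) and Jensen's inequality, $\int_QV\,dp\ge cn^{-r}$. Apply (5) with $j=j_0n$ and use Lemma 1(1). This gives $1+j_0n\bar\gamma\ge cj_0^r$.

A large fixed $j_0$ therefore gives $\bar\gamma\ge c/n$. By (4) and (P1), the mean of $\max_tg(z,t)$ over unused units is at least $c_1/n$ for some $c_1>0$.

**Step 2: Posterior covariances decay uniformly over designs.** We show that
$$|\operatorname{Cov}_{x,z,t}|\le Ce^{-c|x-z|}.\tag{21}$$
In $L^2(S\,d\omega;\mathbb C^2)$, represent $\tau(x)$ by $\phi_x=e^{-i\omega\cdot x}(0,1)$ and $\delta(z,t)$ by $\phi_{z,t}=e^{-i\omega\cdot z}(\sqrt\theta,t-\tfrac12)$. Let $\Phi$ have the design features as its columns.

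For $b\in\mathbb R^d$, let $U$ be multiplication by $S(\omega+ib)/S(\omega)$. This ratio tends to one uniformly as $b\to0$. So $\operatorname{Re}U^{-1}\ge1/2$ whenever $|b|$ is at most a small constant.

By a contour shift, multiplying a prior covariance by $e^{b\cdot(x-z)}$ inserts $U$ into its inner product. The posterior formula and Woodbury's identity then give
$$e^{b\cdot(x-z)}\operatorname{Cov}_{x,z,t}=\big\langle\phi_x,(U^{-1}+4\Phi\Phi^*)^{-1}\phi_{z,t}\big\rangle.$$
The inverse has operator norm at most two. Taking $b$ parallel to $x-z$ proves (21).

**Step 3: Few recruits lie in the tails.** Put $R=(n\log n)^{1/(d+\alpha)}$. By (3), $V\ge c/n$ everywhere. If $|z|>2R$, then (21) shows that targets with $|x|\le R$ contribute at most $Cne^{-cR}=o(1/n)$ to $g(z,t)$.

The contributions of targets with $|x|>R$ telescope over the whole trial, and their sum is at most $CR^{-\alpha}\log n$. Hence the number of recruits with $|z|>2R$ and gain at least $c_1/n$ is at most
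$$CnR^{-\alpha}\log n=CR^d.$$

For greedy acquisition without a warm start, Step 1 shows that this counts every tail recruit. Now suppose $q=p$. By Jensen's inequality, softmax selects a unit of below-average score with probability at most $1/(N-n)$. The expected number of other tail recruits, including the warm start, is therefore $O(nR^{-\alpha})$.

In either case, with probability at least $1/2$, at most $CR^d$ recruits have $|z|>2R$.

**Step 4: The tails remain uncertain.** On this event, (3) with $h=1$ shows that $1/V_n$ has bounded average over the shell $3R\le|x|\le4R$. By Jensen's inequality, $V_n$ has average at least $c$ there. Since $p\asymp R^{-d-\alpha}$ on the shell,
$$\mathcal R_n\ge cR^{-\alpha}=c\,(n\log n)^{-\alpha/(d+\alpha)}.\qquad∎$$
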